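\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ER}{\operatorname{ER}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\saca}{\textsc{saca}}
\newcommand{\pmca}{\textsc{pmca}}
\newcommand{\eca}{\textsc{eca}}

\title{On the Value of Dissimilar Pairs in Pairwise Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner sees $m$ random pairs out of $n$ items, each labeled similar or dissimilar according to a hidden partition into $k$ clusters. The agglomerative algorithm \saca\ of Pasteris et al.\ merges the similar pairs and discards the dissimilar ones. We determine how many items this costs, with sharp constants, for $m=\Theta(n)$, large $k$ and arbitrary cluster sizes. The largest possible cost is $(1+o(1))\,kn^2/(\pi m\ln k)$. For $m\ge kn/2$ the minimax misclassification error is $\bigl(1-\frac{\kappa+o(1)}{\ln k}\bigr)\frac{kn^2}{2m}$, where $\kappa\approx0.1944$ is explicit. With equal clusters, beating chance becomes possible at average degree $k-(\kappa+o(1))k/\ln k$. This is far below both the percolation threshold $k$ of \saca\ and the Kesten--Stigum value $k-1$. We give two algorithms. The first attains these bounds by exhaustive search. The second runs in near linear time, and attains the optimal gain for equal clusters at every average degree above $k$.
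\end{abstract}

\section{Introduction}\label{s:intro}

In pairwise clustering, a partition of $n$ items into $k$ clusters has to be inferred from statements that two items belong together or apart. Pasteris, Vitale, Gentile and Herbster~\cite{pvgh17} study the case in which $m$ such statements are sampled uniformly, and they measure performance by the number of misclassified items. Their baseline, \saca, uses no side information and returns the connected components of the similar pairs. They bound its expected error by $O(\frac{n^2}{m}k\log\frac{n^2}{m})$, and give a lower bound that matches this up to the logarithm.

\saca\ never uses a dissimilar pair. With $k$ equal clusters, it therefore discards all but a $1/k$ fraction of its training set. We ask: \emph{how many more items can be classified correctly if the discarded pairs are used as well as possible?}

We answer this question for $m=\Theta(n)$ and large $k$. The natural unit is $N=n^2/(2m)$, the size at which the similar pairs inside a cluster begin to percolate. A cluster of size $(1+t/\ln k)N$ contributes a gain of $g(t)N/\ln k$ items, for an explicit function $g$, and the contributions of different clusters add up. The function $g$ vanishes for $t<-\kappa\approx-0.1944$ and jumps at $-\kappa$. It has its maximum $2/\pi$ at $t=0$, and tends to zero as $t\to\infty$. From this we obtain the minimax error up to its second-order term, and the sample size at which equal clusters can first be recovered better than chance.

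The paper is organized as follows. Section~\ref{s:prel} defines the setting and the function $g$. Section~\ref{s:algs} presents the two algorithms, \pmca\ and \eca, with matching lower bounds. Section~\ref{s:conc} lists what remains open.

\subsection*{Related work}
With equal cluster sizes, our setting is the noiseless case of the labeled stochastic block model~\cite{hlm12}. Saade et al.~\cite{slkz16} conjecture that belief propagation and two spectral methods beat chance above a Kesten--Stigum threshold. For noiseless labels, their formula~(3) gives average degree $k-1$. Comparison with percolation~\cite{pw18} excludes recovery only up to average degree $1$, since the labels carry no noise. We know of no earlier determination of the true threshold for large $k$, or of the optimal error near it.

In the unlabeled block model, exhaustive search is known to cross the Kesten--Stigum threshold~\cite{as15,bmnn16}. A variational formula for the threshold is known under a convexity hypothesis that covers planted coloring~\cite{ckpz18}. We borrow several ideas from this literature: the row-by-row treatment of overlap matrices~\cite{an05}, the change of measure between planted and unplanted models~\cite{ac08}, the use of second moments to exclude recovery~\cite{bmnn16}, and frozen variables and their role in condensation~\cite{zk07,bchrv16}. The new step is to apply these ideas to the output of \saca, whose components have heavy-tailed sizes near the percolation point. These sizes produce both the scale $1/\ln k$ and the function $g$.

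\section{Preliminaries and Notation}\label{s:prel}
Let $V=\{1,\dots,n\}$, and let $\DD=\{D_1,\dots,D_k\}$ be a clustering of $V$ with sizes $d_i=|D_i|\ge0$. For a clustering $\CC$ with any number of clusters, the misclassification error is
\[
\ER(\CC,\DD)=\min_f\sum_{i}|D_i\setminus f(D_i)|,
\]
where $f$ ranges over bijections, after padding with empty clusters. We write $L=\ln k$ and $x_+=\max\{x,0\}$.

Let $Z$ be a standard Gaussian, $Q(z)=\Pr(Z>z)$ and $\psi(z)=\E(Z-z)_+$. For $t\in\mathbb R$ and $u\ge0$, define
\[
\mu_t(u)=2\,\E\bigl(t+\sqrt u\,Z\bigr)_+,\qquad
\Psi_t(u)=\int_0^u\mu_t(v)\,dv-\frac{u^2}{2},\qquad
\kappa=-\inf\{t:\max_u\Psi_t(u)>0\}.
\]
For $t>-\kappa$, the function $\Psi_t$ has a unique maximizer $\xi(t)$, which is the largest solution of $\xi=2\,\E(t+\sqrt\xi\,Z)_+$ (Lemma~\ref{l:pot}). The \emph{gain function} is
\[
g(t)=\begin{cases}\xi(t)-2t_+&\text{if }t>-\kappa,\\ 0&\text{otherwise.}\end{cases}
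\]
It satisfies $0\le g\le g(0)=2/\pi$. In explicit terms, $\kappa=2z\psi(z)$, where $z\approx0.4666$ solves $(1+2z^2)\psi(z)=2zQ(z)$. Thus $\kappa\approx0.1944$, and $g$ jumps at $-\kappa$ from $0$ to $4\psi(z)^2\approx0.1735$. Because of this jump, uniform bounds are stated through
\[
g^-_\delta(t)=\inf_{|t'-t|\le\delta}g(t')-\delta,\qquad
g^+_\delta(t)=\sup_{|t'-t|\le\delta}g(t')+\delta .
\]
Both tend to $g(t)$ as $\delta\to0$, for every $t\ne-\kappa$.

\subsection{Learning setting}
The training set $S$ consists of $m$ pairs drawn independently and uniformly from $V^2$. A pair is labeled \emph{similar} if its items share a cluster, and \emph{dissimilar} otherwise. There is no side-information graph. We call the connected components of the similar pairs \emph{blocks}, so that \saca\ outputs the partition into blocks.

We fix $k$ and let $n\to\infty$ in such a way that
\[
N=\frac{n^2}{2m},\qquad \frac{d_i}{N}\to\lambda_i\in[0,\infty),\qquad \frac{2m}{n}\to c=\sum_i\lambda_i>0 .
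\]
We call $(\lambda_1,\dots,\lambda_k)$ the \emph{profile} and $c$ the \emph{average degree}, and we put $t_i=(\lambda_i-1)L$. The profile may depend on $k$ in any way.

For $\lambda\ge0$, let $\lambda^*\in[0,1]$ solve $\lambda^*e^{-\lambda^*}=\lambda e^{-\lambda}$. The similar pairs in $D_i$ form a random graph of average degree $\lambda_i+o(1)$. Its largest component misses $(\lambda_i^*+o(1))N$ items~\cite{er60}. Hence the output of \saca\ satisfies
\begin{equation}\label{e:saca}
\frac{\E\,\ER(\CC,\DD)}{N}\to\sum_{i=1}^k\lambda_i^* .
\end{equation}

\section{Algorithms and Analysis}\label{s:algs}
Our first algorithm is the Penalized Merging Clustering Algorithm (\pmca), shown in Algorithm~\ref{a:pmca}. It merges large blocks into groups that contain no dissimilar pair. A group is rewarded for its squared size, and pays $\ln k$ for each block that it uses.

\begin{algorithm}[ht]
\caption{The Penalized Merging Clustering Algorithm}\label{a:pmca}
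{\bf Input:} Item set $V$; training set $S$; number of clusters $k$.
\begin{enumerate}
\item Run \saca. Call a block \emph{big} if it has more than $L^{3/2}$ items.
\item Call a union $T$ of big blocks \emph{admissible} if no dissimilar pair of $S$ lies inside it. With $b(T)$ the number of blocks in $T$, its score is
\[
w(T)=\frac{|T|^2}{2N^2}-\frac{L\,b(T)}{N}.
\]
\item Find disjoint admissible sets $T_1,\dots,T_k$, possibly empty, that maximize $\sum_jw(T_j)$.
\end{enumerate}
{\bf Output:} The nonempty sets $T_j$, together with all unused blocks.
\end{algorithm}

The following theorem should be compared with~\eqref{e:saca}.\footnote{The proofs of all theorems are given in the appendix.}

\begin{theorem}\label{t:upper}
For every $\delta>0$ there is $k_0$ such that, for all $k\ge k_0$ and every profile, the output $\CC$ of \pmca\ satisfies
\[
\limsup_{n\to\infty}\frac{\E\,\ER(\CC,\DD)}{N}\le\sum_{i=1}^k\Bigl(\lambda_i^*-\frac{g^-_\delta(t_i)}{\ln k}\Bigr).
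\]
\end{theorem}

The intuition is as follows. Suppose that $uN/L$ items of each cluster have been identified. A block of size $s$ has about $su/L$ dissimilar pairs with the identified part of each wrong cluster. All wrong clusters are therefore excluded once $s$ exceeds about $L^2/u$. In a cluster of size $(1+t/L)N$, blocks of this size hold about $\mu_t(u)N/L$ items, which leads to the equation $u=\mu_t(u)$. The condition $\Psi_t(u)>0$ says that a compatible family of blocks this large does not arise by accident.

No algorithm can gain more from the dissimilar pairs.

\begin{theorem}\label{t:lower}
For every $\delta>0$ there is $k_0$ such that the following holds for all $k\ge k_0$ and every profile. Let $\DD$ be uniformly random with sizes $d_1,\dots,d_k$. Then the output $\CC$ of any algorithm, even one that knows these sizes, satisfies
\[
\liminf_{n\to\infty}\frac{\E\,\ER(\CC,\DD)}{N}\ge\sum_{i=1}^k\Bigl(\lambda_i^*-\frac{g^+_\delta(t_i)}{\ln k}\Bigr).
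\]
\end{theorem}

Since $\max g=g(0)=2/\pi$, the largest advantage of an optimal learner over \saca, over all profiles, is
\[
\Bigl(\frac2\pi+o(1)\Bigr)\frac{kN}{\ln k}=(1+o(1))\,\frac{kn^2}{\pi m\ln k}\qquad(k\to\infty).
\]
It is attained by equal clusters at $m=kn/2$. An adversary who chooses the sizes prefers clusters just below the jump of $g$, and this gives the minimax error.

\begin{theorem}\label{t:minimax}
Let $R$ be the minimax expected error over all clusterings with at most $k$ clusters. For every $\delta>0$ there is $k_0$ such that, for all $k\ge k_0$, all $c\ge k$ and all sufficiently large $n$,
\[
\Bigl(1-\frac{\kappa+\delta}{\ln k}\Bigr)\frac{kn^2}{2m}\le R\le\Bigl(1-\frac{\kappa-\delta}{\ln k}\Bigr)\frac{kn^2}{2m}.
\]
\end{theorem}

By~\eqref{e:saca}, the corresponding factor for \saca\ is asymptotically between $1-1/k$ and $1$. So \saca\ is minimax optimal to first order, and $\kappa/\ln k$ is the relative price of discarding the dissimilar pairs.

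\subsection{Clusters of equal size}
Now let $d_i=n/k$ for all $i$, and write $\lambda=c/k$ and $t=(\lambda-1)L$. Putting all items in one cluster gives error $(1-1/k)n$. The next theorem locates the point at which this can be improved.

\begin{theorem}\label{t:threshold}
For every $\delta>0$ there is $k_0$ such that the following holds for $k\ge k_0$ and a uniformly random clustering into $k$ equal clusters.
\begin{enumerate}
\item[(a)] If $c\le k-(\kappa+\delta)k/\ln k$, then every algorithm has $\liminf\E\,\ER(\CC,\DD)/n\ge1-1/k$.
\item[(b)] If $c\ge k-(\kappa-\delta)k/\ln k$, then \pmca\ has $\limsup\E\,\ER(\CC,\DD)/n\le1-0.17/\ln k$.
\end{enumerate}
\end{theorem}

Step 3 of \pmca\ is an exhaustive search. Above the percolation threshold it can be replaced by the Elimination Clustering Algorithm (\eca), shown in Algorithm~\ref{a:eca}. Only blocks that meet at least $k-1$ dissimilar pairs need a table of excluded labels, and each dissimilar pair is processed at most twice. Thus \eca\ adds $O(n+m)$ time to the union-find computation of \saca.

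\begin{algorithm}[ht]
\caption{The Elimination Clustering Algorithm}\label{a:eca}
{\bf Input:} Item set $V$; training set $S$; number of clusters $k$.
\begin{enumerate}
\item Run \saca, and give the labels $1,\dots,k$ to the $k$ largest blocks.
\item Say that label $j$ is \emph{excluded} for a block if a dissimilar pair joins it to a block labeled $j$.
\item While some unlabeled block has exactly $k-1$ excluded labels, give it the remaining label.
\end{enumerate}
{\bf Output:} The $k$ label classes, together with all unlabeled blocks.
\end{algorithm}

\begin{theorem}\label{t:eca}
For every $\delta>0$ there is $k_0$ such that, for all $k\ge k_0$, equal cluster sizes and every $c>k$, \eca\ satisfies the bound of Theorem~\ref{t:upper}.
\end{theorem}

Here $c$ may be arbitrarily close to $k$. In that case \saca\ classifies an arbitrarily small fraction of the items correctly, whereas \eca\ reaches the optimal fraction, about $2/(\pi\ln k)$. The table gives the limit of $\ln k$ times the fraction of correctly classified items, at $c=k(1+t/\ln k)$.

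\begin{center}
\begin{tabular}{lccc}
\toprule
 & $t<-\kappa$ & $-\kappa<t\le0$ & $t>0$\\
\midrule
\saca & $0$ & $0$ & $2t$\\
Optimal & $0$ & $\xi(t)$, by \pmca & $\xi(t)$, by \eca\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions and Open Problems}\label{s:conc}
We have determined, to leading order in $1/\ln k$, what the dissimilar pairs are worth when a clustering is learned from random pairs. At this order they matter only for clusters whose size is within a factor $1\pm O(1/\ln k)$ of $n^2/(2m)$. The results take $n\to\infty$ before $k\to\infty$, and we make no claim about their numerical accuracy for moderate $k$.

Two questions remain. The first is whether a polynomial-time algorithm can beat chance between the threshold of Theorem~\ref{t:threshold} and the Kesten--Stigum value $k-1$. The analogy with block models suggests that it cannot, but we prove no hardness result. The second is how the gain function changes when an informative side-information graph is available.

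\appendix
\section{Proofs}
Throughout, $o(\cdot)$ and ``whp'' (with probability tending to one) refer to $n\to\infty$ with $k$ and the profile fixed. ``Large $k$'' means larger than a bound that depends only on $\delta$. Since $\ER/N$ is bounded, bounds that hold whp carry over to expectations. The \emph{mass} of a set of items is its size divided by $N$.

\subsection{The gain function and the block sizes}

\begin{lemma}\label{l:pot}
\begin{enumerate}
\item[(a)] $0<\kappa\le1/4$, and $\Psi_t'$ has at most two positive zeros.
\item[(b)] For $t<-\kappa$ the unique maximizer of $\Psi_t$ is $0$. For $t>-\kappa$ it is the largest zero $\xi(t)$ of $\Psi_t'$, which is positive, continuous and increasing in $t$. Every maximizer of $\Psi_{-\kappa}$ is at most $\xi(t)$, for all $t>-\kappa$.
\item[(c)] If $t\ge0$, then $\mu_t(u)>u$ for $0<u<\xi(t)$.
\item[(d)] $0\le g\le g(0)=2/\pi$, and $g(t)\to0$ as $t\to\infty$.
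\item[(e)] $g(t)+|t|\ge\kappa$ for all $t>-\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $z=-t/\sqrt u$ we have $\mu_t(u)=2\sqrt u\,\psi(z)$. So the positive zeros of $\Psi_t'$ are given by
\begin{equation}\label{e:param}
u=4\psi(z)^2,\qquad -t=2z\psi(z).
\end{equation}
The function $\psi(z)=\int_z^\infty Q$ is decreasing and log-concave. The function $z\psi(z)$ increases from $-\infty$ to $0$ on $z\le0$, and is strictly log-concave on $z>0$. It is at most $\E Z_+^2/4=1/8$. Its maximizer $z_0$ is below $2/3$, because its derivative $\psi(z)-zQ(z)$ is negative at $2/3$. Hence there is exactly one positive zero for $t\ge0$, there are at most two for $t<0$, and there is none for $t<-1/4$.

For large $u$ we have $\Psi_t'(u)<0$. For small $u>0$, the derivative is positive if $t\ge0$ and negative if $t<0$. This gives (a) and (c). It also shows that the only possible positive maximizer is the largest zero, for which $z<z_0$. If $t'>t$, then $\Psi_{t'}-\Psi_t$ vanishes at $0$ and is strictly increasing. Together with~\eqref{e:param}, this gives (b).

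For $-\kappa<t\le0$ we have $z\ge0$ and $g=4\psi(z)^2\le4\psi(0)^2=2/\pi$. For $t>0$, the identity $\psi(z)+z=\psi(-z)$ gives $g=4\psi(z)\psi(-z)$. This is at most $2/\pi$ by log-concavity, and it tends to $0$ as $z\to-\infty$. This proves (d).

For (e), note that $g(t)+|t|=\xi-t$. If $t\ge0$, then $\xi\ge2/\pi$, so $\xi-t=\E|t+\sqrt\xi Z|\ge2/\pi>\kappa$. If $t<0$, then $\xi-t=4\psi^2+2z\psi$. Its derivative in $z$ is $2\psi(1-4Q)-2zQ$, which is negative on $[0,z_0]$ because $Q(2/3)>1/4$. So $\xi-t$ increases on $(-\kappa,0)$, and its limit at $-\kappa$ is at least $\kappa$.
\end{proof}

For $t<0$, integration by parts gives $\int_0^u\mu_t=\frac23u^{3/2}\bigl((2+z^2)\psi(z)-zQ(z)\bigr)$. Combining $\Psi_t(u)=0$ with~\eqref{e:param} yields the equation for $\kappa$ stated in Section~\ref{s:prel}.

For $\lambda\ge0$, let $\gamma=\lambda-\lambda^*$ and $I=\lambda-1-\ln\lambda$, and define
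\[
\nu(s)=\frac{s^{s-2}(\lambda e^{-\lambda})^s}{s!},\qquad h(s)=\sum_{j>s}j\,\nu(j),\qquad M(s)=\gamma+h(s),
\]
\[
F(x)=\gamma x+\sum_{s\ge1}\nu(s)(xs-L)_+=\int_0^xM(L/v)\,dv .
\]
A subscript $i$ means that $\lambda=\lambda_i$. The ratio $M(s)/\lambda$ is the probability that a Poisson$(\lambda)$ branching process has total size above $s$. In particular, $h(0)=\lambda^*$.

We use the classical component counts of a random graph~\cite{er60}. In probability, the number of blocks of size $s$ in $D_i$, divided by $N$, tends to $\nu_i(s)$. The mass of the largest block in $D_i$ tends to $\gamma_i$. These limits account for all the mass of $D_i$, so the mass in blocks larger than $s$ tends to $M_i(s)$.

The sequence $\nu(s)$ is nonincreasing, and $\nu(1)\le1/e$. By Stirling's formula, $\nu(s)\le(2\pi)^{-1/2}s^{-5/2}e^{-Is}$. The ratio of the two sides does not depend on $\lambda$, and tends to one as $s\to\infty$. Hence, for real $s,\theta>0$ and $u=\theta L$,
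\begin{equation}\label{e:tail}
h(s)\le2s^{-1/2}e^{-Is},\qquad \theta\,h\Bigl(\frac{L}{2\theta}\Bigr)\le3\theta^2u^{-1/2}e^{-IL^2/(2u)} .
\end{equation}

\begin{lemma}\label{l:scale}
Let $k\to\infty$ and $(\lambda-1)L\to t\in\mathbb R$. Then $L\gamma\to2t_+$ and $L(1-\lambda^*)\to|t|$. Moreover, uniformly for bounded $u\ge0$,
\[
L\,M(L^2/u)\to\mu_t(u),\qquad L^2F(u/L)-u^2/2\to\Psi_t(u).
\]
\end{lemma}
\begin{proof}
Expanding $I$ at $1$ gives the first two claims, and also $IL^2\to t^2/2$. By Stirling's formula and dominated convergence,
\[
L\,M(L^2/u)\to2t_++\frac1{\sqrt{2\pi}}\int_{1/u}^\infty v^{-3/2}e^{-t^2v/2}\,dv .
\]
This limit and $\mu_t$ both equal $2t_+$ at $u=0$. Both have derivative $(2\pi u)^{-1/2}e^{-t^2/(2u)}$, so they coincide. Monotonicity in $u$ makes the convergence locally uniform, and integration gives the last claim.
\end{proof}

If only one $\lambda_i$ is positive, Theorems~\ref{t:upper} and~\ref{t:lower} are trivial for large $k$. Indeed, \pmca\ then has error at most $(1+o(1))N$, while $\delta k/L>2$. So we assume that at least two of the $\lambda_i$ are positive.

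Let $P=n^2-\sum_id_i^2$, and let $m_-$ be the number of dissimilar pairs in $S$. Whp,
\begin{equation}\label{e:rate}
\frac{m_-}{P}=\frac{1+o(1)}{2N}.
\end{equation}
Given $\DD$ and the similar pairs, the dissimilar pairs are independent and uniform over the $P$ ordered pairs that join different clusters. We fix a whp event $\mathcal G$ on which~\eqref{e:rate} and the above limits for the blocks hold uniformly. It depends only on $m_-$ and on the number of blocks of each size in each cluster.

\subsection{Proof of Theorem \ref{t:upper}}
For a set $T$, let $i(T)$ be an index that maximizes $|T\cap D_i|$. We first show that an admissible set earns almost nothing from the other clusters.

\begin{lemma}\label{l:pure}
For large $k$, whp every admissible set $T$ satisfies
\[
w(T)\le w(T\cap D_{i(T)})+L^{-11/5},\qquad |T\cap D_j|\le\sqrt6\,L^{-9/8}N\quad\text{for }j\ne i(T).
\]
\end{lemma}
\begin{proof}
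Let $\beta=3L^{-9/4}$, and condition on the similar pairs. By~\eqref{e:tail}, on $\mathcal G$ each cluster has at most $\beta N$ big blocks. For a union $T$ of big blocks, let $x_i$ be the mass of $T\cap D_i$, and let $X(T)=\sum_{i<j}x_ix_j$. By~\eqref{e:rate}, $T$ is admissible with probability at most $e^{-NX(T)+o(N)}$.

For given $i$ and $r$, the number of sets $T$ with $b(T\setminus D_i)=r$ is at most $2^{\beta N}(k\beta N)^r/r!\le k^r(2e)^{\beta N}$. The number of sets that meet at most $j$ clusters is at most $2^k2^{j\beta N}$. By a union bound, whp every admissible $T$ satisfies
\begin{align}
X(T)&\le L\,b(T\setminus D_i)/N+2\beta&&\text{for every }i,\label{e:u1}\\
X(T)&\le j\beta&&\text{if $T$ meets at most $j$ clusters.}\label{e:u2}
\end{align}
Renumber the clusters so that $i(T)=1$ and $x_1\ge x_2\ge\cdots$. Applying~\eqref{e:u2} to $T\cap(D_1\cup\dots\cup D_j)$ gives $x_j^2\le2\beta/(j-1)$ for $j\ge2$. This proves the second claim.

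Let $y=\sum_{j\ge2}x_j$. We have $2X(T)\ge(x_1+y)^2-x_1(x_1+y)\ge y^2$ and $b(T\setminus D_1)\le yNL^{-3/2}$. So~\eqref{e:u1} gives $y^2\le2yL^{-1/2}+4\beta$. Hence $y\le1$, and $x_j\le1/(j-1)$. Using the first bound on $x_j$ for $j\le\lceil L^3\rceil$ and the second beyond,
\[
\sum_{j\ge2}x_j^2\le2\beta(1+3\ln L)+L^{-3}.
\]
By~\eqref{e:u1} again, for large $k$,
\[
w(T)-w(T\cap D_1)=X(T)+\frac12\sum_{j\ge2}x_j^2-\frac{L\,b(T\setminus D_1)}{N}\le L^{-11/5}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:stable}
Let $k$ be large, $\lambda\ge0$ and $0\le y\le x$. Suppose that
\begin{equation}\label{e:near}
F(x)-\frac{x^2}2-\frac{x(x-y)}2\ \ge\ \max_{0\le v\le L^{-1/2}}\Bigl(F(v)-\frac{v^2}2\Bigr)-2L^{-21/10}.
\end{equation}
Then $L(y-\gamma)_+\ge g_\delta^-((\lambda-1)L)+\delta/2$.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $k\to\infty$ and $(\lambda-1)L\to t\in[-\infty,\infty]$. If $t\le-\kappa$ or $t=\infty$, the right side of the conclusion is eventually negative, which is a contradiction.

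So $-\kappa<t<\infty$. By~\eqref{e:tail}, $L^2F(u/L)\le L\gamma u+2u^{3/2}$, so~\eqref{e:near} keeps $Lx$ bounded. Pass to a subsequence with $Lx\to X$ and $Ly\to Y$. Lemma~\ref{l:scale} gives $\Psi_t(X)-X(X-Y)/2\ge\Psi_t(\xi(t))$, which forces $X=Y=\xi(t)$. Thus $L(y-\gamma)\to g(t)$. But eventually $g^-_\delta((\lambda-1)L)\le g(t)-\delta$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\hat F_i(x)=N^{-1}\sum_{B}(x|B|-L)_+$, where $B$ ranges over the blocks in $D_i$. On $\mathcal G$, we have $\hat F_i\to F_i$ locally uniformly. A union $U$ of blocks of $D_i$ with mass $x$ satisfies
\begin{equation}\label{e:dual}
w(U)=\frac1N\sum_{B\subseteq U}(x|B|-L)-\frac{x^2}2\le\hat F_i(x)-\frac{x^2}2 .
\end{equation}
Let $W_i^*$ be the best score of a union of big blocks in $D_i$. For $0<v\le L^{-1/2}$, the blocks of $D_i$ larger than $L/v$ are big. If their union has mass $x$, its score is $\hat F_i(v)-vx+x^2/2$. Hence
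\begin{equation}\label{e:primal}
W_i^*\ge\hat F_i(v)-v^2/2 .
\end{equation}

Call the sets $T_j\cap D_i$ with $i(T_j)=i$ the \emph{pieces} of $D_i$. Let $W_i$ be their total score and $U_i$ their union. Let $x_i$ be the mass of $U_i$, and $y_i$ the largest mass of a piece (zero if there is none). Then
\begin{equation}\label{e:pieces}
W_i\le w(U_i)-x_i(x_i-y_i)/2\le W_i^* .
\end{equation}
The sets attaining $W_1^*,\dots,W_k^*$ are disjoint and admissible. The optimality of the $T_j$ and Lemma~\ref{l:pure} therefore give $\sum_i(W_i^*-W_i)\le kL^{-11/5}$. So $W_i^*-W_i\le L^{-21/10}$ for all but $kL^{-1/10}$ exceptional indices. For every other index, \eqref{e:dual}--\eqref{e:pieces} imply~\eqref{e:near} for $(x_i,y_i)$, and Lemma~\ref{l:stable} applies.

Match $D_i$ with the output cluster $C$ that maximizes $|C\cap D_i|$ among those with $i(C)=i$, if there is one. Let $a_i$ be the mass of this intersection, or zero if there is none. The matching is injective, and $a_i\ge y_i$.

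We also have $a_i\ge\gamma_i-3L^{-9/8}$. Indeed, if $\gamma_i>3L^{-9/8}$, then by Lemma~\ref{l:pure} the output cluster containing the largest block of $D_i$ has index $i$. Since $g\le1$, we conclude that whp
\[
\frac{\ER(\CC,\DD)}N\le\frac nN-\sum_ia_i\le\sum_i\Bigl(\lambda_i^*-\frac{g^-_\delta(t_i)+\delta/2}{L}\Bigr)+3kL^{-9/8}+kL^{-11/10}+o(1).
\]
For large $k$, the two error terms are together smaller than $\delta k/(2L)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
Let $\sigma:V\to\{1,\dots,k\}$ be the labeling of $\DD$. Given thresholds $s_1,\dots,s_k\in[0,\infty]$, call a block $B\subseteq D_i$ \emph{hidden} if $|B|\le s_i$. Let $H$ be the union of the hidden blocks, and let $r_i=|D_i\setminus H|$.

We give the learner an \emph{extended observation}. It consists of $S$, the set $H$, the labels outside $H$, and the number of hidden blocks of each size and label. Let $\tau$ be an independent draw from the posterior law of $\sigma$ given this observation. Let $\tilde\tau$ be obtained from $\sigma$ by permuting the labels uniformly at random among hidden blocks of equal size. Put
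\[
n_{ij}=|\{v:\sigma(v)=i,\ \tilde\tau(v)=j\}|,\qquad \Delta=\sum_i(d_i^2-r_i^2),\qquad q=\sum_id_i^2-\sum_{i,j}n_{ij}^2 .
\]
Finally, let $A(\cdot,\cdot)$ count the items of $H$ on which two labelings agree.

\begin{lemma}\label{l:change}
For every $a$,
\[
\Pr\bigl(A(\sigma,\tau)>a\bigr)\le o(1)+e^{\sqrt N}\,\E\Bigl[\mathbf 1_{\mathcal G}\,\mathbf 1\{A(\sigma,\tilde\tau)>a\}\,\bigl((1+\Delta/P)(1-q/P)\bigr)^{m_-}\Bigr].
\]
\end{lemma}
\begin{proof}
Condition on all of the extended observation except the endpoints of the dissimilar pairs. This determines $\mathcal G$, $m_-$ and $\Delta$. The labelings compatible with this information are exactly the possible values of $\tilde\tau$. They all have the same class sizes, and hence the same likelihood. So $\sigma$ is uniform on this set, which we call $\Omega$.

Let $\mathcal Z$ be the fraction of $\Omega$ that is consistent with the dissimilar pairs. The posterior is uniform on these consistent labelings. A given sequence of dissimilar pairs has probability $\mathcal ZP^{-m_-}$. At most $(P+\Delta)^{m_-}$ sequences are possible, because no dissimilar pair lies inside a set $D_i\setminus H$. Therefore $\mathcal Z\ge e^{-\sqrt N}(1+\Delta/P)^{-m_-}$, except with probability at most $e^{-\sqrt N}$.

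Given $\sigma$ and $S$, the probability that $A(\sigma,\tau)>a$ is
\[
\mathcal Z^{-1}\Pr\bigl(A(\sigma,\tilde\tau)>a\text{ and $\tilde\tau$ is consistent}\bigr).
\]
There are $q$ ordered pairs that $\sigma$ separates and $\tilde\tau$ does not. So, given $\sigma$ and $\tilde\tau$, consistency has probability $(1-q/P)^{m_-}$. Substituting the bound on $\mathcal Z$ and averaging proves the lemma.
\end{proof}

\begin{lemma}\label{l:replica}
Let $\zeta>0$. Suppose that $|H|/N\to\eta$ in probability, and that whp $A(\sigma,\tau)\le(\eta/k+\zeta)N$. Then every algorithm satisfies
\[
\liminf\E\,\ER(\CC,\DD)/N\ge\eta-\eta/k-\sqrt{\eta\zeta}.
\]
\end{lemma}
\begin{proof}
We may assume $\eta>0$. Fix $\epsilon>0$, and condition on the extended observation and on $\CC$. Output clusters smaller than $\epsilon N$ contribute at most $k\epsilon N$ correctly classified items. Consider the labelings $\hat\sigma$ that are constant on each of the other output clusters, and equal to $1$ elsewhere. There are at most $k^{2c/\epsilon}$ of them, and
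\[
\ER(\CC,\DD)\ge|H|-k\epsilon N-\max_{\hat\sigma}A(\sigma,\hat\sigma).
\]
Fix $\hat\sigma$. Let $\mathcal E$ be the set of labelings that agree with it on at least $(\eta/k+\sqrt{\eta\zeta}+\epsilon)N$ items of $H$. Let $\rho$ be the posterior probability of $\mathcal E$, and let $p_v$ be the posterior law of $\sigma(v)$ given $\mathcal E$. Given $\sigma,\tau\in\mathcal E$, the mean of $A(\sigma,\tau)$ is
\[
\sum_{v\in H}\sum_jp_v(j)^2\ge\frac{|H|}k+\sum_{v\in H}\Bigl(p_v(\hat\sigma(v))-\frac1k\Bigr)^2\ge\Bigl(\frac\eta k+\zeta+\frac{\epsilon^2}\eta-o(1)\Bigr)N,
\]
by the Cauchy--Schwarz inequality. Since $A\le n=O(N)$, the event $A(\sigma,\tau)>(\eta/k+\zeta)N$ has conditional probability at least a positive constant times $\rho^2$. The hypothesis thus forces $\max_{\hat\sigma}\rho\to0$ in probability. Take a union bound over the boundedly many $\hat\sigma$, and then let $\epsilon\to0$.
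\end{proof}

The next lemma chooses how much of each cluster to reveal. Put $p=L^{21}/k$.

\begin{lemma}\label{l:row}
For large $k$ and every $\lambda\ge0$, there is $s_0>0$ such that
\begin{enumerate}
\item[(a)] $L\,h(s_0)\le g_\delta^+((\lambda-1)L)$;
\item[(b)] for every $y\ge0$, with $\theta=M(s_0)+y+3L^{-3/2}$,
\[
G(\theta):=\sum_{s\le s_0}\nu(s)\ln(1+pe^{\theta s})\le\frac{y^2}2+L^{-7}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to find $s_0$ eventually along any sequence with $k\to\infty$ and $(\lambda-1)L\to t\in[-\infty,\infty]$. Write $u=\theta L$. For large $k$, each of the following conditions implies the inequality in (b):
\begin{enumerate}
\item[(C1)] $\theta s_0\le(1-\epsilon)L$, for a fixed $\epsilon>0$;
\item[(C2)] $y\ge\theta/2$ and $u^{-1/2}e^{-IL^2/(2u)}\le1/24$.
\end{enumerate}
Under (C1), $G(\theta)\le pk^{1-\epsilon}\le L^{-7}$. For (C2), split the sum at $s=L/(2\theta)$ to get $G(\theta)\le p\sqrt k+\theta h(L/(2\theta))$. By~\eqref{e:tail}, this is at most $L^{-7}+\theta^2/8$.

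\emph{Case $t=-\infty$.} Take $s_0=L^2$. Here $\gamma=0$ and $IL^2\to\infty$, so $LM(s_0)\to0$ by~\eqref{e:tail}. This gives (a). Condition (C1) holds if $u\le1/2$, and (C2) holds otherwise.

\emph{Case $t=\infty$.} Put $\omega=\lambda-1$ and $s_0=L/(12\omega)$. We have $\gamma\le2\omega$ and $I\ge\omega\min\{\omega,1\}/4$. If $\omega\le L$, then~\eqref{e:tail} gives
\[
Lh(s_0)\le2\sqrt{12\omega L}\,e^{-\min\{\omega L,L\}/48}\to0 .
\]
If $\omega>L$, then $Lh(s_0)\le L\lambda^*\le L\lambda e^{1-\lambda}\to0$. This gives (a), and also $\theta\le3\omega+y$. Condition (C1) holds if $\theta\le6\omega$. Otherwise (C2) holds, because $u\ge6\omega L\to\infty$.

\emph{Case $t\in\mathbb R$.} Let $\bar\xi$ be the largest maximizer of $\Psi_t$, so that $\mu_t(\bar\xi)=\bar\xi$. By Lemma~\ref{l:pot}(a), any $a>\bar\xi$ close enough to $\bar\xi$ satisfies
\[
\mu:=\mu_t(a)<a,\qquad \mu\le\bar\xi+\delta/2,\qquad \Psi_t(u)\le\Psi_t(a)\ \text{ for all }u\ge a .
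\]
Take $s_0=L^2/a$. Then $Lh(s_0)\to\mu-2t_+$, and (a) follows from Lemma~\ref{l:pot}(b). Also $u-Ly\to\mu$.

Condition (C1) holds if $u\le(a+\mu)/2$, and (C2) holds if $u\ge K:=\max\{576,2a\}$. In the remaining range, the terms of $G$ with $s\le L/(2\theta)$ sum to at most $p\sqrt k$. The other terms have total $\nu$-weight $O(K^{3/2}L^{-3})$ by~\eqref{e:tail}, and for them we use $\ln(1+pe^{\theta s})\le(\theta s-L)_++21\ln L+1$. Moreover,
\[
\sum_{s\le s_0}\nu(s)(\theta s-L)_+=\int_0^\theta\bigl(M(L/v)-M(s_0)\bigr)_+\,dv .
\]
By Lemma~\ref{l:scale}, $L^2(G(\theta)-y^2/2)$ is therefore at most
\[
\int_0^u(\mu_t(v)-\mu)_+\,dv-\frac{(u-\mu)^2}2
\]
plus an error that tends to zero uniformly in this range. For $u\le a$, the displayed expression is at most $-(a-\mu)^2/8$. For $u\ge a$, it equals $\Psi_t(u)-\Psi_t(a)-(a-\mu)^2/2$. In both cases it is negative and bounded away from zero, which proves (b).
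\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{Choice of thresholds.} Let $s_{0,i}$ be given by Lemma~\ref{l:row} for $\lambda_i$ and $\delta/2$. Let $s_i'$ be the largest integer $s\le\min\{s_{0,i},L^3\}$ with $\nu_i(s)\ge L^{-8}$, or $0$ if there is none. By~\eqref{e:tail},
\begin{equation}\label{e:extra}
M_i(s_i')\le M_i(s_{0,i})+2L^{-3/2}+L^{-2}.
\end{equation}
Put $s_i=s_i'$ if at least $k/L^5$ indices share this value, and $s_i=0$ otherwise. This changes at most $2k/L^2$ thresholds. So $|H|/N$ tends to a limit $\eta\le k$ with
\begin{equation}\label{e:eta}
\eta\ge\sum_i\Bigl(\lambda_i^*-\frac{g^+_{\delta/2}(t_i)}L\Bigr)-3kL^{-3/2}.
\end{equation}

Work on $\mathcal G$. For each size that occurs among the hidden blocks, there are at least $(1-o(1))kNL^{-13}$ hidden blocks of that size. Each label thus occupies at most a fraction $L^{13}/k$ of them. For integers $0\le r\le\ell$ we have $\ell(\ell-1)\cdots(\ell-r+1)\ge(\ell/e)^r$. Hence $\tilde\tau$ gives prescribed labels to $r$ prescribed hidden blocks with probability at most $(eL^{13}/k)^r$.

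\emph{Two posterior draws rarely agree.} We apply Lemma~\ref{l:change} with $a=kNL^{-3}$. By~\eqref{e:rate}, the weight in that lemma is at most
\[
\exp\Bigl(\frac{\sum_{i,j}n_{ij}^2-\sum_ir_i^2}{2N}+o(N)\Bigr).
\]
Let $J_i=\{i\}\cup\{j:n_{ij}\ge NL^{-7}\}$. Let $U_i$ be the union of the hidden blocks of $D_i$ whose $\tilde\tau$-label lies in $J_i$. Write $y_i$ for its mass, and put $x_i=r_i/N$. Since $D_i$ has at most $2N$ hidden items,
\[
|J_i|\le2L^7+1,\qquad \sum_jn_{ij}^2\le\bigl((x_i+y_i)^2+2L^{-7}\bigr)N^2 .
\]
A given family $(J_i,U_i)_{i\le k}$ therefore occurs with probability at most $p^{\sum_ib(U_i)}$. Also $A(\sigma,\tilde\tau)\le N\sum_iy_i$, so the indicator in Lemma~\ref{l:change} is at most $\exp(NL^{-2}\sum_iy_i-kNL^{-5})$. There are at most $2^{k^2}$ choices of the sets $J_i$. Given $\sigma$ and the similar pairs, the expectation in the lemma is thus at most
\begin{equation}\label{e:product}
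e^{kN(L^{-7}-L^{-5})+o(N)}\prod_{i=1}^k\ \sum_{U_i}p^{b(U_i)}\exp\Bigl(N\bigl(x_iy_i+y_i^2/2+L^{-2}y_i\bigr)\Bigr).
\end{equation}
If $s_i=0$, the $i$th factor is $1$. Otherwise, fix one of the at most $n+1$ values $y$ of $y_i$, and put $\theta=x_i+y+L^{-2}$. The exponent in the sum equals $\theta|U_i|-Ny^2/2$. The terms with this value of $y$ therefore sum to at most
\[
e^{-Ny^2/2}\prod_{B\subseteq D_i\text{ hidden}}\bigl(1+pe^{\theta|B|}\bigr)\le e^{NL^{-7}+o(N)}.
\]
Here we used Lemma~\ref{l:row}(b), together with $\theta\le M_i(s_{0,i})+y+3L^{-3/2}$, which follows from~\eqref{e:extra}. So~\eqref{e:product} is at most $\exp(kN(2L^{-7}-L^{-5})+o(N))$. It follows that whp $A(\sigma,\tau)\le kNL^{-3}$.

Lemma~\ref{l:replica} now gives $\liminf\E\,\ER/N\ge\eta-1-kL^{-3/2}$. Together with~\eqref{e:eta}, this proves the theorem for large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{t:minimax}}
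\begin{proof}
We may assume $\delta<\kappa$. Apply Theorems~\ref{t:upper} and~\ref{t:lower} with $\epsilon=\delta/4$ in place of $\delta$.

For the lower bound, take $t_i=-\kappa-2\epsilon$ for $i<k$, and put the remaining items in $D_k$. This is possible because $c\ge k$. Theorem~\ref{t:lower} gives $\liminf R/N\ge(k-1)(1-(\kappa+3\epsilon)/L)-1$, which suffices for large $k$.

For the upper bound, every sequence of clusterings has a subsequence with a profile. So it suffices to bound each summand in Theorem~\ref{t:upper} by $1-(\kappa-3\epsilon)/L$.

Suppose first that $|t_i|\ge\kappa-\epsilon$. The function $\lambda\mapsto\lambda^*$ increases on $[0,1]$ and decreases afterwards, so Lemma~\ref{l:scale} gives $\lambda_i^*\le1-(\kappa-2\epsilon)/L$. Since $g^-_\epsilon\ge-\epsilon$, the bound follows. Otherwise, $\lambda_i^*\le1-(|t_i|-\epsilon)/L$, and Lemma~\ref{l:pot}(e) gives $g_\epsilon^-(t_i)\ge\kappa-|t_i|-2\epsilon$. The bound follows again.
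\end{proof}

\subsection{Proof of Theorem \ref{t:threshold}}
Part (a) needs an estimate with no additive error. Define
\[
f(a)=\max_{0\le x\le1}\Bigl\{a\Bigl(x-\frac1k\Bigr)-x\ln(kx)+x-\frac1k\Bigr\}.
\]
This function is nonnegative and $1$-Lipschitz, and $f(0)=0$. If $\sum_ja_j=0$, the variational formula for the logarithm of a sum of exponentials gives
\begin{equation}\label{e:gibbs}
\ln\Bigl(\frac1k\sum_{j=1}^ke^{a_j}\Bigr)\le\sum_{j=1}^kf(a_j).
\end{equation}

\begin{lemma}\label{l:subg}
There is $\epsilon=\epsilon(\delta)>0$ such that, for large $k$, all $\lambda\le1-(\kappa+\delta)/L$ and all real $\theta$,
\[
\sum_s\nu(s)f(\theta s)\le\frac{\theta^2}{2(1+\epsilon)} .
\]
\end{lemma}
\begin{proof}
Since $\nu(s)$ increases with $\lambda$ on $[0,1]$, we may take $(\lambda-1)L=t=-\kappa-\delta$. Dropping the constraint $x\le1$ gives $f(a)\le(e^a-1-a)/k$, which is at most $a^2/\sqrt k$ for $a\le L/2$. Also $\sum_ss^2\nu(s)=\lambda/(1-\lambda)\le L/\kappa$. So the terms with $\theta s\le L/2$ contribute at most $\theta^2L/(\kappa\sqrt k)$.

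Other terms occur only for $\theta>0$. Since $f(a)\le(a-L)_++1$ for $a\ge0$, they contribute at most
\[
F(\theta)+\frac{2\theta}Lh\Bigl(\frac L{2\theta}\Bigr).
\]
We have $IL^2\to t^2/2>0$. By~\eqref{e:tail}, the second summand is $O(\theta^2/L)$. By~\eqref{e:tail} again, $F(\theta)\le\theta h(L/(2\theta))\le\theta^2/4$ whenever $u=\theta L$ lies outside a fixed compact subset of $(0,\infty)$. On that subset, $F(\theta)/\theta^2$ converges uniformly to $1/2+\Psi_t(u)/u^2$. The maximum of this limit is below $1/2$, by Lemma~\ref{l:pot}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:threshold}]
For (b), apply Theorem~\ref{t:upper} with a sufficiently small parameter in place of $\delta$. If $t\le1$, use Lemma~\ref{l:scale} and the bound $g(t)+2t_+=\xi(t)>0.173$, valid for $t>-\kappa$. If $t>1$, use $1-\lambda^*/\lambda\ge1/(L+1)$.

For (a), take all $s_i=\infty$, so that $H=V$ and $r_i=0$. Put $e_{ij}=(n_{ij}-n/k^2)/N$ and $\|e\|^2=\sum_{i,j}e_{ij}^2$. Then $\Delta/P=1/(k-1)$ and $q=P/k-N^2\|e\|^2$. The weight in Lemma~\ref{l:change} is therefore
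\begin{equation}\label{e:weight}
\Bigl(1+\frac k{k-1}\,\frac{N^2\|e\|^2}P\Bigr)^{m_-}\le\exp\Bigl(\frac k{k-1}\,\frac{N\|e\|^2}2+o(N)\Bigr).
\end{equation}

The law of $\tilde\tau$ is that of independent uniform block labels, conditioned on the number of blocks of each size and label. On $\mathcal G$, the conditioning event has probability $e^{-o(N)}$. Indeed, for each fixed size the prescribed counts are equal up to $o(N)$. The blocks larger than a fixed $s$ cost a factor of at most $k^{n/s}$, and $s$ is arbitrary.

With independent labels, the rows of $e$ are independent. Fix a possible value $e_i$ of row $i$, and put $\theta_j=(1+\epsilon)e_{ij}$, so that $\sum_j\theta_j=0$. By Markov's inequality, \eqref{e:gibbs} and Lemma~\ref{l:subg}, this value has probability at most
\[
\exp\Bigl(-N\sum_j\theta_je_{ij}+\sum_j\sum_{B\subseteq D_i}f(\theta_j|B|)\Bigr)\le\exp\Bigl(-(1+\epsilon)\frac{N\|e_i\|^2}2+o(N)\Bigr).
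\]
The error is uniform, because $f$ is Lipschitz, the $\theta_j$ are bounded, and $\gamma=0$.

Fix $\zeta>0$. The event $A(\sigma,\tilde\tau)>(c/k+\zeta)N$ forces $\|e\|^2\ge\zeta^2/k-o(1)$. There are polynomially many matrices $e$, and $1+\epsilon>k/(k-1)$ for large $k$. By~\eqref{e:weight}, the expectation in Lemma~\ref{l:change} is exponentially small in $N$. Lemma~\ref{l:replica} with $\eta=c$, followed by $\zeta\to0$, proves (a).
\end{proof}

\subsection{Proof of Theorem \ref{t:eca}}
\begin{proof}
Since $\lambda>1$, whp the $k$ largest blocks, which we call seeds, lie in distinct clusters. By induction, every label assigned by \eca\ is then correct up to a permutation. So the error is at most the number of unlabeled items. The outcome does not depend on the order of the steps, and we may run them in parallel rounds.

Condition on the similar pairs, and contract the blocks. Explore the dissimilar pairs to a fixed depth from the block of a random item, stopping at seeds. By~\eqref{e:rate}, a block of size $s$ has asymptotically independent Poisson$(\lambda s)$ numbers of dissimilar pairs with the other $k-1$ clusters. Each such pair ends at a uniform item of its cluster. In the limit, that item lies in the seed with probability $\gamma/\lambda$, and in a block of size $s'$ with probability $s'\nu(s')/\lambda$. These probabilities sum to one. Hence the size of the exploration is tight, whp it meets no block other than a seed twice, and it converges to the corresponding branching process.

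In this tree, a root that is not a seed is labeled within $r+1$ rounds exactly when, in each other cluster, it has a child that is labeled within $r$ rounds from its own subtree. So the expected labeled mass of a cluster after $r$ rounds tends to $x_r$, where
\[
x_0=\gamma,\qquad x_{r+1}=\gamma+\sum_ss\,\nu(s)\bigl(1-e^{-sx_r}\bigr)^{k-1}.
\]
This sequence increases to a fixed point $x\ge\gamma>0$, and $\limsup\E\,\ER/N\le k(\lambda-x)$. Keeping only the terms with $sx>L+\ln L$ gives
\begin{equation}\label{e:fixed}
x\ge\Bigl(1-\frac1L\Bigr)M\Bigl(\frac{L+\ln L}x\Bigr).
\end{equation}
By its branching process interpretation, $M(s)$ increases with $\lambda$. Stirling's formula at $\lambda=1$ thus gives $M(s)\ge c_0\min\{1,s^{-1/2}\}$, for an absolute constant $c_0>0$. Since $x>0$, inequality~\eqref{e:fixed} implies that $Lx$ is at least a positive absolute constant, however small $\gamma$ is.

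It remains to show that $L(x-\gamma)\ge g^-_\delta((\lambda-1)L)$ for large $k$. Otherwise, take counterexamples with $k\to\infty$, $(\lambda-1)L\to t\in[0,\infty]$ and $Lx\to X\in(0,\infty]$. If $t=\infty$, the right side is eventually negative, which is a contradiction. So $t$ is finite. If $X$ is finite too, then~\eqref{e:fixed} and Lemma~\ref{l:scale} give $X\ge\mu_t(X)$, and so $X\ge\xi(t)$ by Lemma~\ref{l:pot}(c). Whether or not $X$ is finite, we obtain $\liminf L(x-\gamma)\ge g(t)$. But eventually $g^-_\delta((\lambda-1)L)\le g(t)-\delta$, which is a contradiction.
\end{proof}

\end{document}
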